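# Sharp dimension bounds for linearizing the gap function of generalized weak vector variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** For a generalized weak vector variational inequality with $n$ variables and $m$ criteria, Zhu, Li and Teo expressed the contingent derivative of the associated set-valued map through first derivatives of the data. Their formula requires a null space condition, which fails at interior points whenever $n>m$. We determine when this condition can be dropped almost everywhere on the graph of the gap function. Let $m\ge2$, let the feasible set be compact and convex, and take the closure of each linearized cone in their expression. Its weak maximal elements then give the contingent derivative of the gap function almost everywhere if $n\le m-1$ for $\mathcal C^1$ data, $n\le m$ for $\mathcal C^2$ data, $n\le m+1$ for $\mathcal C^3$ data, and $n\le m+2$ for analytic data. All four bounds are sharp, the third even for $\mathcal C^\infty$ data. For $n\ge m+3$ we construct an affine operator and a compact convex set for which the formula fails at every point of the graph and in every direction. We also find the exact dimension at which linearization can lose any prescribed number of tangent directions on a set of positive measure.

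**Keywords** Contingent derivative · Gap function · Generalized weak vector variational inequality · Multiplier cone · Sard theorem

**Mathematics Subject Classification** 49J40 · 90C31 · 58K05

## 1 Introduction

Vector variational inequalities go back to Giannessi [9]. Chen, Goh and Yang [3] attached set-valued gap functions to them, and Li, Yan and Chen [12] studied the contingent derivatives of these maps under a coerciveness condition. Meng and Li [14] treated Minty problems by means of the $\Phi$-contingent cone, and Li and Zhai [13] developed a second-order counterpart.

Zhu, Li and Teo [20] placed the first-order results in one framework. Let $K\subset\mathbb R^n$ be nonempty and compact, let $F:\mathbb R^n\times\mathbb R^n\to\mathbb R^{m\times n}$ be continuously differentiable, and let $C\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior. Put $f(x,z):=F(x,z)(x-z)$. The generalized weak vector variational inequality (GWVVI) asks for $x\in K$ with
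$$f(x,z)\notin\operatorname{int}C,\quad\forall z\in K.$$
It is the weak vector variational inequality (WVVI) if $F$ depends only on $x$, and the Minty problem (MWVVI) if $F$ depends only on $z$. Define
$$G(x):=f(x,K),\qquad W(x):=\operatorname{WMax}(G(x),C),\qquad \Omega(x,y):=\{z\in K\mid f(x,z)=y\}.$$
The map $W$ is the gap function of the (GWVVI).

Theorem 3.1 of [20] computes the contingent derivative $DG$ in terms of $\Phi$-contingent cones, which are themselves defined by limits. Corollary 3.1 of [20] makes the formula explicit. It states that $DG(x,y)(h)$ equals
$$D^{\rm lin}G(x,y)(h):=\bigcup_{z\in\Omega(x,y)}\Big(\nabla_xf(x,z)h+\operatorname{cl}\big[\nabla_zf(x,z)T(K,z)\big]\Big),$$
provided that $\ker\nabla_zf(x,z)\cap T(K,z)=\{0\}$ for all $z\in\Omega(x,y)$. Under this condition the closure is redundant. If $n>m$, however, the condition fails at every interior point of $K$.

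We ask how much of the explicit formula survives without this condition when $K$ is convex and $m\ge2$. The equality $DG=D^{\rm lin}G$ fails along an ordinary fold (Example 3.1). The identities that matter for the gap function are
$$DW(x,y)(h)=\operatorname{WMax}\big(D^{\rm lin}G(x,y)(h),C\big),\tag{1}$$
$$DG(x,y)(h)-C=D^{\rm lin}G(x,y)(h)-C.\tag{2}$$
We say that they hold *almost everywhere* if, for almost every $x\in\mathbb R^n$ and $\mathcal H^{m-1}$-almost every $y\in W(x)$, they hold for all $h$. Here $\mathcal H^k$ denotes Hausdorff measure.

The middle column of the following table gives the exact range of dimensions in which (1) and (2) hold almost everywhere for all compact convex $K$ and all $F$ of class $\mathcal C^s$. For $1\le\ell\le m-1$, the last column gives the least dimension in which linearization can lose at least $\ell$ tangent directions, in the sense of Definition 2.2, on a subset of $W(x)$ of positive measure.

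| Class $\mathcal C^s$ of $F$ | Exact range | $n_s(\ell)$ |
|---|---|---|
| $s=1$ | $n\le m-1$ | $m$ |
| $s=2$ | $n\le m$ | $m+\ell$ |
| $3\le s\le\infty$ | $n\le m+1$ | $m+2\ell$ |
| $s=\omega$ (real analytic) | $n\le m+2$ | $m+2\ell+1$ |

Thus nothing is gained between $\mathcal C^3$ and $\mathcal C^\infty$, while analyticity gains exactly one dimension. The last row is sharp already for affine $F$.

The closest earlier results are theorems of Sard type. The Dubovitskiĭ–Federer theorem [6] controls interior points of $K$. For $\mathcal C^\infty$ data it also settles our question when $K$ has a smooth stratification (Remark 3.1). Generic regularity is known for perturbations of smooth programs [17] and of semialgebraic programs [4], and Sard theorems for Lipschitz selections of smooth maps have been applied to optimization in [1]. The results of [5] and [11] need no stratification, but they concern almost every linear perturbation or weight. In our examples a whole flat piece of $W(x)$ corresponds to a single weight. To our knowledge, the bounds in the table have not been obtained before.

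Several tools are borrowed. A quadratic inequality between critical values, together with a Cantor set that saturates it, underlies the work of Ferry [7] and Fu [8] on distance functions. Our two measure lemmas are variants of arguments in [2,10,15,16], and our examples for $s=1,2$ adapt Whitney's example [19]. To these we add a slicing argument for multiplier cones, a combination of quadratic and cubic estimates, a separate argument for analytic data, and the matching convex examples.

Section 2 contains definitions and measure lemmas. The positive results are proved in Sect. 3, and their sharpness in Sect. 4.

## 2 Notations and preliminaries

From now on $m\ge2$, the set $K$ is nonempty, compact and convex, and $F$ is at least $\mathcal C^1$. The numbers $n_s(\ell)$ are defined by the table. Norms are Euclidean, and $\mathcal H^0$ is counting measure. The dimension of a convex cone is that of its linear span. The polar of a cone $\Gamma$ is $\Gamma^\circ:=\{\lambda\mid\lambda\cdot v\le0,\ \forall v\in\Gamma\}$. For $S\subset\mathbb R^m$,
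$$\operatorname{WMax}(S,C):=\{y\in S\mid (y+\operatorname{int}C)\cap S=\emptyset\}.$$

**Definition 2.1** The contingent cone $T(S,z)$ consists of all $v$ for which there are $t_i\downarrow0$ and $v_i\to v$ with $z+t_iv_i\in S$. The contingent derivative of a set-valued map $G$ at $(x,y)\in\operatorname{gph}G$ is
$$DG(x,y)(h):=\{v\mid(h,v)\in T(\operatorname{gph}G,(x,y))\}.$$

By convexity, $T(K,z)=\operatorname{cl}\operatorname{cone}(K-z)$.

**Definition 2.2** For $z\in K$, the *linearized cone* and the *multiplier cone* are
$$L(x,z):=\operatorname{cl}\big[\nabla_zf(x,z)T(K,z)\big],$$
$$\Lambda(x,z):=L(x,z)^\circ=\{\lambda\mid\lambda\cdot\nabla_zf(x,z)(z'-z)\le0,\ \forall z'\in K\}.$$
The *defect* at $(x,y)\in\operatorname{gph}W$ is
$$\delta(x,y):=\min_{z\in\Omega(x,y)}\dim\Lambda(x,z)-1.$$

The largest subspace in $L(x,z)$ is $\Lambda(x,z)^\perp$. Hence $m-1-\delta(x,y)$ is the largest dimension of a subspace contained in one of the linearized cones over $y$. In this sense the defect counts lost tangent directions. A linear change of coordinates in $\mathbb R^m$, applied to both $F$ and $C$, preserves the defect, the identities (1) and (2), and null sets.

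**Proposition 2.1**

(i) *$D^{\rm lin}G(x,y)(h)\subset DG(x,y)(h)$ for all $(x,y)\in\operatorname{gph}G$ and all $h$.*

(ii) *$0\le\delta(x,y)\le m-1$ on $\operatorname{gph}W$.*

(iii) *Let $P:\mathbb R^m\to\mathbb R^{m-1}$ be linear, with kernel spanned by a vector of $\operatorname{int}C$. Then $P|_{W(x)}$ is injective and has a Lipschitz inverse.*

*Proof* For $z\in\Omega(x,y)$, $z'\in K$ and $\theta\ge0$, we have, as $t\downarrow0$,
$$f(x+th,z+t\theta(z'-z))=y+t\big(\nabla_xf(x,z)h+\theta\nabla_zf(x,z)(z'-z)\big)+o(t).$$
Since $DG(x,y)(h)$ is closed, (i) follows. If $y\in W(x)$, the expansion with $h=0$ gives $L(x,z)\cap\operatorname{int}C=\emptyset$. Thus $\Lambda(x,z)\ne\{0\}$, which proves (ii).

Differences of points of $W(x)$ lie in the closed cone $\mathbb R^m\setminus(\operatorname{int}C\cup-\operatorname{int}C)$. This cone meets $\ker P$ only at $0$, so $\|v\|\le c\|Pv\|$ on it for some $c$. This proves (iii). □

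**Proposition 2.2** [6, Theorem 3.4.3] *Let $U\subset\mathbb R^d$ be open, let $\Phi:U\to\mathbb R^m$ be $\mathcal C^k$ with $1\le k<\infty$, and let $0\le r<d$. Then*
$$\mathcal H^{r+(d-r)/k}\big(\Phi(\{\operatorname{rank}\nabla\Phi\le r\})\big)=0.$$

The next lemma combines a density argument like that of Bates [2] with a count of fibres as in [10].

**Lemma 2.1** *Let $j\ge1$ and $\alpha\ge0$ be integers, and let $E\subset\mathbb R^d$ be compact, where $d\le2j+\alpha$. Suppose that $g:E\to\mathbb R^j$ satisfies*
$$\|g(v)-g(v')\|\le c\|v-v'\|^2,\quad\forall v,v'\in E.$$
*Then $\mathcal H^\alpha(g^{-1}(w))=0$ for almost every $w\in\mathbb R^j$. In particular, $g(E)$ is null if $d\le2j$.*

*Proof* By enlarging the ambient space we may assume that $d=2j+\alpha$. Let $\mathcal Q_i$ be the family of closed dyadic cubes of side $2^{-i}$ that meet $E$, and let $V_i$ be their total volume. The sequence $V_i$ is nonincreasing.

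Fix $N\in\mathbb N$. Call $Q\in\mathcal Q_i$ *full* if all its dyadic subcubes of side $2^{-i-N}$ meet $E$. The cubes that are not full have total volume at most $2^{Nd}(V_i-V_{i+N})$.

Every $Q\in\mathcal Q_i$ satisfies $\operatorname{diam}g(E\cap Q)\le cd\,4^{-i}$. Suppose that $Q$ is full and $v,v'\in E\cap Q$. Divide $[v,v']$ into $2^N$ equal parts, and replace each interior division point by a point of $E$ in the same subcube. Each step of the resulting chain has length at most $3\sqrt d\,2^{-i-N}$. Therefore
$$\operatorname{diam}g(E\cap Q)\le9cd\,2^{-N}4^{-i}.$$

Let $M_i(w)$ be the number of cubes of $\mathcal Q_i$ that meet $g^{-1}(w)$. Since $2^{-i\alpha}4^{-ij}=2^{-id}$, there is $c_1$, independent of $i$ and $N$, with
$$\int_{\mathbb R^j}2^{-i\alpha}M_i(w)\,dw=\sum_{Q\in\mathcal Q_i}2^{-i\alpha}\operatorname{vol}g(E\cap Q)\le c_1\big(2^{Nd}(V_i-V_{i+N})+2^{-Nj}V_0\big).$$
Letting first $i\to\infty$ and then $N\to\infty$ shows that the integrals tend to zero. By Fatou's lemma, $\liminf_i2^{-i\alpha}M_i(w)=0$ for almost every $w$. This gives the assertion. When $\alpha=0$, it says that the fibre is empty. □

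The second lemma is a special case of the estimates of Morse [15] and Norton [16]. We include its short proof.

**Lemma 2.2** *Let $U\subset\mathbb R^d$ be open and let $\eta:U\to\mathbb R^q$ be $\mathcal C^3$, with $q\ge1$. If $\nabla\eta=0$ on $E\subset U$ and $\mathcal H^{3q}(E)=0$, then $\eta(E)$ is null in $\mathbb R^q$.*

*Proof* Regard $g:=\nabla\eta$ as a $\mathcal C^2$ map into $\mathbb R^{qd}$, and put $E_\rho:=\{v\in E\mid\operatorname{rank}\nabla g(v)=\rho\}$. Near a point of $E_\rho$, choose $\rho$ components of $g$ with independent gradients. Their common zero set is a $\mathcal C^2$ manifold that locally contains $E$. Parametrize it locally by a bi-Lipschitz $\mathcal C^2$ map $\gamma$ on a closed ball.

If $\gamma(\xi)\in E_\rho$, the gradients of all components of $g$ at $\gamma(\xi)$ are combinations of the chosen ones. Thus $g\circ\gamma$ and its derivative vanish at $\xi$, and $\|g(\gamma(\xi'))\|\le c\|\xi'-\xi\|^2$ with $c$ independent of $\xi$ and $\xi'$. Integrating $\nabla(\eta\circ\gamma)$ along $[\xi,\xi']$ gives
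$$\|\eta(\gamma(\xi'))-\eta(\gamma(\xi))\|\le c_1\|\xi'-\xi\|^3.$$
So $E$ is a countable union of sets on each of which $\|\eta(v)-\eta(v')\|\le c_2\|v-v'\|^3$ for some $c_2$. Such a map sends $\mathcal H^{3q}$-null sets to $\mathcal H^q$-null sets. □

## 3 Differential properties without the null space condition

Until the end of the proof of Theorem 3.1, fix $x$ and write $\Phi:=f(x,\cdot)$ and $\Lambda(z):=\Lambda(x,z)$. For $1\le\ell\le m-1$ put $\nu:=m-1-\ell$ and
$$Z_{\ell,r}:=\{z\in K\mid\dim\Lambda(z)=\ell+1,\ \operatorname{rank}\nabla\Phi(z)=r\}.$$
Since $(\operatorname{Im}\nabla\Phi(z))^\perp\subset\Lambda(z)$, this set is empty unless $r\ge\nu$.

**Lemma 3.1** *Let $\Phi$ be $\mathcal C^2$. Then $Z_{\ell,r}$ is covered by countably many compact sets $A\subset K$ with the following property. There are a basis $e_1,\dots,e_m$ of $\mathbb R^m$ and a constant $c>0$ such that, writing $\Phi=\sum\Phi_ie_i$,*

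(a) *$e_m\in\operatorname{int}C$;*

(b) *on $A$, the rank of $\nabla\Phi$ is $r$ and $\nabla\Phi_1,\dots,\nabla\Phi_r$ are independent;*

(c) *$\|\Phi(z)-\Phi(z')\|\le c\|z-z'\|^2$ whenever $z,z'\in A$ and $\Phi_i(z)=\Phi_i(z')$ for all $i\le\nu$.*

*Proof* Let $z_0\in Z_{\ell,r}$. Choose a basis of rational vectors satisfying (a) and
$$\Lambda(z_0)^\perp\cap V=\{0\},\qquad\operatorname{Im}\nabla\Phi(z_0)\cap\operatorname{span}(e_{r+1},\dots,e_m)=\{0\},$$
where $V:=\operatorname{span}(e_{\nu+1},\dots,e_m)$. This is possible because (a) is an open condition and the other two conditions are open and dense. By the last condition, $\nabla\Phi_1,\dots,\nabla\Phi_r$ are independent on some closed ball $B_0\ni z_0$ with rational centre and radius.

No nonzero vector of $V$ is annihilated by all of $\Lambda(z_0)$. After scaling, we therefore find $\lambda_0,\dots,\lambda_\ell\in\Lambda(z_0)$ with $\max_i|\lambda_i\cdot v|\ge3\|v\|$ on $V$. Take rational vectors $\mu_i$ with $\|\mu_i-\lambda_i\|\le1$. Then
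$$\max_i|\mu_i\cdot v|\ge2\|v\|,\quad\forall v\in V.\tag{3}$$
Define
$$A:=\{z\in K\cap B_0\mid\operatorname{rank}\nabla\Phi(z)\le r,\ \operatorname{dist}(\mu_i,\Lambda(z))\le1\text{ for all }i\}.$$
This set contains $z_0$ and satisfies (b). It is compact because $\Lambda$ has closed graph. It is determined by rational data, so only countably many such sets occur.

Let $z,z'$ be as in (c), so that $v:=\Phi(z')-\Phi(z)\in V$. Take $\lambda\in\Lambda(z)$ with $\|\lambda-\mu_i\|\le1$. Since $\lambda\cdot\nabla\Phi(z)(z'-z)\le0$, Taylor's formula on $K$ gives
$$\mu_i\cdot v\le\|v\|+\lambda\cdot v\le\|v\|+c\|z'-z\|^2,$$
with $c$ independent of $z$, $z'$ and $i$. Interchanging $z$ and $z'$ gives the same bound for $-\mu_i\cdot v$. Now (3) yields (c). □

**Theorem 3.1** *Let $F$ be of class $\mathcal C^s$, let $1\le\ell\le m-1$, and suppose that $n<n_s(\ell)$. Then, for every $x\in\mathbb R^n$,*
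$$\delta(x,y)<\ell\quad\text{for }\mathcal H^{m-1}\text{-almost every }y\in W(x).$$

*Proof* Restricting $\Phi$ to the affine hull of $K$ preserves $\Lambda$ and does not increase $n$. We may thus assume that $\operatorname{int}K\ne\emptyset$. We may also assume that $n\ge m-1$, since otherwise $\mathcal H^{m-1}(\Phi(K))=0$.

Call $A\subset K$ *negligible* if $\mathcal H^{m-1}(\Phi(A)\cap W(x))=0$. As $n_s(\ell)$ is nondecreasing in $\ell$, it suffices to show that $Z_{\ell,r}$ is negligible whenever $n<n_s(\ell)$. We do this in all cases but one. In that case, Step 6 shows directly that $\delta=0$ almost everywhere.

*Step 1: $s=1$.* Here $n=m-1$. The boundary of $K$ is Lebesgue null and $\Phi$ is Lipschitz on $K$, so this boundary is negligible. The points of rank at most $m-2$ form a negligible set by Proposition 2.2. At every other point of $K$, the cone $\Lambda(z)=(\operatorname{Im}\nabla\Phi(z))^\perp$ is a line.

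*Step 2: if $\Phi$ is $\mathcal C^2$ and $n-r\le2\ell$, then $Z_{\ell,r}$ is negligible.* We begin with a construction that does not use the inequality. Take $A$ and its basis from Lemma 3.1, and let $P$ be the projection onto the first $m-1$ coordinates. Put $d:=n-r$.

For $z_0\in A$, choose a linear map $\pi:\mathbb R^n\to\mathbb R^d$ such that
$$\chi:=(\Phi_1,\dots,\Phi_r,\pi)$$
is a diffeomorphism near $z_0$. Let $B$ be a small closed ball centred at $z_0$. For $t\in\mathbb R^\nu$ put
$$A_t:=\{z\in A\cap B\mid(\Phi_1,\dots,\Phi_\nu)(z)=t\}.$$
If $\nu=0$, there is just one such set. By (c), for $z,z'\in A_t$,
$$\|z-z'\|\le c_1\|\chi(z)-\chi(z')\|\le c_1c\|z-z'\|^2+c_1\|\pi z-\pi z'\|.$$
Once $\operatorname{diam}B\le1/(2c_1c)$, it follows that $\|z-z'\|\le2c_1\|\pi z-\pi z'\|$. Hence $g_t(\pi z):=\Phi(z)$ defines a map on the compact set $E_t:=\pi(A_t)\subset\mathbb R^d$, and
$$\|g_t(v)-g_t(v')\|\le4cc_1^2\|v-v'\|^2,\quad\forall v,v'\in E_t.\tag{4}$$
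Countably many such balls cover $A$. By Proposition 2.1(iii), $A$ is negligible if each compact set $P\Phi(A\cap B)$ is null in $\mathbb R^{m-1}$.

Now let $d\le2\ell$. Apply Lemma 2.1, with $j=\ell$ and $\alpha=0$, to components $\nu+1,\dots,m-1$ of $g_t$. It shows that the section of $P\Phi(A\cap B)$ over every $t$ is null in $\mathbb R^\ell$. Fubini's theorem completes this step.

*Step 3: $s=2$.* Since $r\ge\nu$ and $n\le m+\ell-1$, we have $n-r\le2\ell$. Step 2 applies.

*Step 4: $3\le s\le\infty$.* Here $n\le m+2\ell-1$, so Step 2 applies if $r\ge m-1$. Let $r\le m-2$, and put $j:=r-\nu\ge0$ and $q:=m-1-r\ge1$. Then $j+q=\ell$ and
$$d=n-r\le2\ell+q=2j+3q.$$
If $j=0$, then $r+(n-r)/3\le m-1$, and Proposition 2.2 shows that $Z_{\ell,r}$ is negligible.

Let $j\ge1$, and use the construction of Step 2. For $w\in\mathbb R^j$, let $E_{t,w}$ be the subset of $E_t$ on which components $\nu+1,\dots,r$ of $g_t$ equal $w$. By (4) and Lemma 2.1, for each $t$ we have $\mathcal H^{3q}(E_{t,w})=0$ for almost every $w$. The map
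$$\eta(v):=(\Phi_{r+1},\dots,\Phi_{m-1})\big(\chi^{-1}(t,w,v)\big)$$
is $\mathcal C^3$ near $E_{t,w}$. Its derivative vanishes on $E_{t,w}$ by (b). By Lemma 2.2, $\eta(E_{t,w})$ is null in $\mathbb R^q$ for almost every $w$. This set is the section of $P\Phi(A\cap B)$ over $(t,w)$, so Fubini's theorem applies again.

*Step 5: $s=\omega$ and $\nabla\Phi$ has rank $m$ somewhere.* Here $n\le m+2\ell$. Step 2 covers $r=m$, and Proposition 2.2 with large $k$ covers $r\le m-2$. Let $r=m-1$, and take $A$ from Lemma 3.1.

Some $m\times m$ minor $\Delta$ of $\nabla\Phi$ is not identically zero. It vanishes on $A$, and by analyticity it has finite order at each point. Thus every $z\in A$ lies on one of the countably many analytic hypersurfaces
$$S_\sigma:=\{\sigma=0,\ \nabla\sigma\ne0\},$$
where $\sigma$ runs through $\Delta$ and its partial derivatives of all orders. Fix $\sigma$, and consider $z\in A\cap S_\sigma$.

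Suppose first that $\nabla\sigma(z)$ is a combination of $\nabla\Phi_1(z),\dots,\nabla\Phi_{m-1}(z)$. Then $\ker\nabla\Phi(z)$ lies in the tangent space of $S_\sigma$, so $\Phi|_{S_\sigma}$ has rank $m-2$ at $z$. These points form a negligible set, by Proposition 2.2 in charts of $S_\sigma$.

Near any other point of $A\cap S_\sigma$, repeat Step 2 with $A\cap\{\sigma=0\}$ in place of $A$ and with the chart
$$\chi=(\Phi_1,\dots,\Phi_{m-1},\sigma,\pi),\qquad\pi:\mathbb R^n\to\mathbb R^{n-m}.$$
Since $\sigma$ vanishes on this set, we obtain (4) with $d=n-m\le2\ell$. Hence these points also form a negligible set.

*Step 6: $s=\omega$ and $\operatorname{rank}\nabla\Phi\le m-1$ everywhere.* The points of rank at most $m-2$ again form a negligible set. By the rank theorem, the other points are covered by countably many open balls $U$ on which the rank is $m-1$ and $\Phi=\gamma\circ\phi$. Here $\phi:U\to\mathbb R^{m-1}$ is a submersion and $\gamma$ is Lipschitz. The set $O:=\phi(U\cap\operatorname{int}K)$ is open.

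Let $z\in U\cap K$, and choose an open ball in $U\cap\operatorname{int}K$, with centre $z_1$ and radius $\rho$. By convexity, for $0<\theta\le1$ the open ball with centre $z+\theta(z_1-z)$ and radius $\theta\rho$ also lies in $U\cap\operatorname{int}K$. Since $\phi$ is a submersion, there are $c_2,c_3>0$ such that, for all small $\theta$, the set $O$ contains a ball of radius $c_2\theta$ within distance $c_3\theta$ of $\phi(z)$. So $\phi(z)$ is not a density point of $\mathbb R^{m-1}\setminus O$.

By Lebesgue's density theorem, $\phi(U\cap K)\setminus O$ is null. Consequently $\mathcal H^{m-1}$-almost every point of $\Phi(U\cap K)$ has a preimage in $U\cap\operatorname{int}K$. At such a preimage $\Lambda$ is a line. Therefore $\delta(x,y)=0$ for almost every $y\in W(x)$. □

We next pass from multipliers to derivatives.

**Theorem 3.2** *Let $F$ be of class $\mathcal C^s$ and let $n<n_s(1)$. For almost every $x\in\mathbb R^n$ and $\mathcal H^{m-1}$-almost every $y\in W(x)$, the identities (1) and (2) hold for all $h$. Moreover, there is $z\in\Omega(x,y)$ with $\dim\Lambda(x,z)=1$, and every nonzero $\lambda\in\Lambda(x,z)$ satisfies*
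$$DW(x,y)(h)=\{v\mid\lambda\cdot v=\lambda\cdot\nabla_xf(x,z)h\},\quad\forall h\in\mathbb R^n.$$

*Proof* Choose coordinates $y=(p,y_m)$ in which the last unit vector $e_m$ lies in $\operatorname{int}C$. The usual scalarization $\xi(v):=\max\{t\mid v-te_m\in C\}$ is Lipschitz. It satisfies $\xi(0)=0$ and $\xi(v+te_m)=\xi(v)+t$, and it is positive exactly on $\operatorname{int}C$. Hence
$$w(x,p):=\max_{z\in K}\xi\big(f(x,z)-(p,0)\big)$$
is locally Lipschitz. Every $(p,y_m)\in G(x)$ satisfies $y_m\le w(x,p)$, with equality exactly on $W(x)$. Thus $\operatorname{gph}W$ is the graph of $w$ over the closed set
$$D:=\{(x,p)\mid(p,w(x,p))\in G(x)\}.$$

Almost every $(x,p)\in D$ is a density point of $D$ at which $w$ is differentiable. By Fubini's theorem and Theorem 3.1, it suffices to consider such a point with $\delta(x,y)=0$, where $y=(p,w(x,p))$. Put $\mu:=(-\nabla_pw(x,p),1)$ and $a:=\nabla_xw(x,p)$. At a density point, the contingent cone of $D$ is the whole space. Therefore
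$$DW(x,y)(h)=H(h):=\{v\mid\mu\cdot v=a\cdot h\},$$
$$DG(x,y)(h)\subset H^-(h):=\{v\mid\mu\cdot v\le a\cdot h\}.$$
Let $(c',c_m)\in C$ and $t>0$. No point of $G(x)$ belongs to $y+t(c',c_m)+\operatorname{int}C$, so $w(x,p+tc')\le y_m+tc_m$. It follows that $\mu$ is nonnegative on $C$, and hence positive on $\operatorname{int}C$.

Take $z\in\Omega(x,y)$ with $\dim\Lambda(x,z)=1$. By Proposition 2.1(i), the hyperplane $\Lambda(x,z)^\perp\subset L(x,z)$ lies in $H^-(0)$. It must therefore equal $\mu^\perp$. The same proposition gives $\nabla_xf(x,z)h\in H^-(h)$. Applying this to $h$ and $-h$ yields $\mu\cdot\nabla_xf(x,z)h=a\cdot h$. This proves the stated formula for $DW$, and also
$$H(h)\subset D^{\rm lin}G(x,y)(h)\subset DG(x,y)(h)\subset H^-(h).$$
Every set $S$ between $H(h)$ and $H^-(h)$ satisfies $\operatorname{WMax}(S,C)=H(h)$ and $S-C=H^-(h)$. This gives (1) and (2). □

**Remark 3.1** Two familiar cases need no bound on $n$.

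For the (WVVI), the map $f(x,\cdot)$ is affine, so $L(x,z)=T(G(x),y)$ for all $z\in\Omega(x,y)$. Theorem 3.1 of [20] then gives $DG=D^{\rm lin}G$ everywhere.

Suppose instead that $F$ is $\mathcal C^\infty$ and $K$ is a finite union of $\mathcal C^\infty$ submanifolds, as it is when $K$ is semialgebraic. Their tangent spaces lie in the contingent cones of $K$. Proposition 2.2, applied to each submanifold, gives $\delta=0$ almost everywhere, and the proof of Theorem 3.2 goes through.

The following example explains the role of $C$ in (2).

**Example 3.1** Let $K=[-1,1]^2$, $C=\mathbb R^2_+$ and $\Phi(z)=(z_1,-z_2^2)$. With $F(x,z)=-\nabla\Phi((x+z)/2)$ we have $f(x,z)=\Phi(z)-\Phi(x)$. At every point $y=(t,0)-\Phi(x)\in W(x)$ with $|t|<1$,
$$DG(x,y)(0)=\mathbb R\times\mathbb R_-,\qquad D^{\rm lin}G(x,y)(0)=\mathbb R\times\{0\}.$$
So (2) cannot be replaced by $DG=D^{\rm lin}G$ in Theorem 3.2.

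## 4 Sharpness of the bounds for the (GWVVI)

Throughout this section, $C$ is any pointed closed convex cone with nonempty interior, $1\le\ell\le m-1$, and $\nu=m-1-\ell$. We start from a standard Cantor set construction.

**Lemma 4.1** *Let $k\ge1$ be an integer and let $0<\beta<k/\ell$. There are a compact set $X\subset\mathbb R^k$ and a surjection $\tau:X\to[0,1]^\ell$ with*
$$\|\tau(u)-\tau(u')\|\le\|u-u'\|^\beta,\quad\forall u,u'\in X.$$
*Each point with no dyadic rational coordinate has exactly one preimage.*

*Proof* Fix a bijection $\iota:\{0,\dots,2^\ell-1\}^k\to\{0,\dots,2^k-1\}^\ell$, and put $\rho:=2^{-k/\beta}<2^{-\ell}$. For each sequence of digits $a_i\in\{0,\dots,2^\ell-1\}^k$, set
$$u:=\sum_{i\ge1}\rho^ia_i,\qquad\tau(u):=\sum_{i\ge1}2^{-ki}\iota(a_i).$$
Let $X$ be the compact set of all these $u$. If two sequences first differ at index $i$, then
$$\|u-u'\|\ge\rho^i\,\frac{1-2^\ell\rho}{1-\rho}>0,\qquad\|\tau(u)-\tau(u')\|\le\sqrt\ell\,2^{-k(i-1)}=\sqrt\ell\,2^k\rho^{\beta i}.$$
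So $\tau$ is well defined and satisfies the inequality up to a constant factor. A dilation of $X$ removes this factor. The other assertions follow from expansions in base $2^k$. □

Since $C$ is pointed and closed, we can choose coordinates such that
$$e_m\in\operatorname{int}C,\qquad C\setminus\{0\}\subset\{v\mid v_m>0\}.\tag{5}$$
Write $v=(v_t,v_b,v_m)\in\mathbb R^\nu\times\mathbb R^\ell\times\mathbb R$, and put $I:=[0,1]^{m-1}\times\{0\}$. Our examples will satisfy
$$DW(x,y)(h)\not\subset D^{\rm lin}G(x,y)(h)-C,\quad\forall h\in\mathbb R^n.\tag{6}$$
As $DW(x,y)(h)\subset DG(x,y)(h)$, this implies that both (1) and (2) fail in every direction.

**Lemma 4.2** *Assume (5). Let $\psi:\mathbb R^n\to\mathbb R^m$ be $\mathcal C^1$, and let $\Gamma\subset\{v_m\le0\}$ be a closed convex cone with $\dim\Gamma^\circ=\ell+1$. Suppose that, for every $x$,*

(a) *$\psi(x)+I\subset G(x)\subset\psi(x)+\{v_m\le0\}$;*

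(b) *$\nabla_xf(x,z)=\nabla\psi(x)$ and $L(x,z)\subset\Gamma$ whenever $z\in K$ and $f(x,z)\in\psi(x)+I$.*

*Then every $y=\psi(x)+y_0$ with $y_0\in I$ belongs to $W(x)$ and has $\delta(x,y)\ge\ell$. If $T(I,y_0)\not\subset\Gamma$, then (6) holds.*

*Proof* By (a) and (5), $y\in W(x)$. By (b), $\Gamma^\circ\subset\Lambda(x,z)$ for all $z\in\Omega(x,y)$, so $\delta(x,y)\ge\ell$.

Let $v\in T(I,y_0)\setminus\Gamma$. For small $\theta>0$ we have $\psi(x+\theta h)+y_0+\theta v\in W(x+\theta h)$. Hence $\nabla\psi(x)h+v\in DW(x,y)(h)$. On the other hand, $D^{\rm lin}G(x,y)(h)\subset\nabla\psi(x)h+\Gamma$.

It remains to show that $v\notin\Gamma-C$. If $v=\gamma-c$ with $\gamma\in\Gamma$ and $c\in C$, then $v_m=0$ gives $c_m=\gamma_m\le0$. By (5), $c=0$, so $v\in\Gamma$, a contradiction. □

In each construction below it suffices to treat the least stated dimension. For larger $n$, multiply $K$ by a cube and let $f$ ignore the new variables.

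**Theorem 4.1** *Let $n\ge m+2\ell+1$. There are a compact convex set $K\subset\mathbb R^n$ and an affine map $F$ such that every $W(x)$ is an $(m-1)$-dimensional parallelepiped, and $\delta(x,y)\ge\ell$ and (6) hold at every $(x,y)\in\operatorname{gph}W$.*

*Proof* Take $X$ and $\tau$ from Lemma 4.1 with $k=2\ell+1$ and $\beta=2$. Write
$$z=(t,b,u,a)\in\mathbb R^\nu\times\mathbb R^\ell\times\mathbb R^{2\ell+1}\times\mathbb R=\mathbb R^{m+2\ell+1},$$
and define
$$Y:=\{(t,\tau(u),u,\|u\|^2)\mid t\in[0,1]^\nu,\ u\in X\},\qquad K:=\operatorname{conv}Y,$$
$$\Phi(z):=(t,b,\|u\|^2-a),\qquad F(x,z):=-\nabla\Phi\Big(\frac{x+z}2\Big).$$
Since $\Phi$ is quadratic, $F$ is affine and $f(x,z)=\Phi(z)-\Phi(x)$.

If $z=\sum\theta_iz_i$ is a convex combination of points of $Y$ with positive weights, then
$$\Phi_m(z)=-\sum\theta_i\|u_i-u\|^2.$$
Thus $\Phi_m\le0$ on $K$, with equality exactly on $Y$. Moreover,
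$$\Phi(Y)=I\subset\Phi(K)\subset I-\mathbb R_+e_m.$$
By (5), $W(x)=I-\Phi(x)$ for every $x$.

For $z,z'\in Y$ we have
$$\nabla\Phi(z)(z'-z)=\big(t'-t,\ \tau(u')-\tau(u),\ -\|u'-u\|^2\big).\tag{7}$$
This vector lies in the closed convex cone $\Gamma:=\{v\mid\|v_b\|\le-v_m\}$, whose polar has dimension $\ell+1$. Taking convex combinations in $z'$ gives $L(x,z)\subset\Gamma$ for all $z\in Y$.

Lemma 4.2 now applies with $\psi=-\Phi$. At each point of $I$, at least one of the vectors $\pm e_{m-1}$ is tangent to $I$. Neither belongs to $\Gamma$, so (6) holds everywhere on $\operatorname{gph}W$. □

**Remark 4.1** For $m=2$ and $\ell=1$ this example has five variables. By Theorem 3.2, no analytic example with four variables violates (1) or (2) on a set of positive measure.

The hypotheses in Sect. 4 of [20] do not restore the formula. For $n=m+2\ell+1$, the solution set of the example is $Y$. Every solution satisfies the sufficient condition $DG(x,0)(0)\cap C=\{0\}$ of [20, Theorem 4.5], because $DG(x,0)(0)\subset\{v_m\le0\}$. Every solution whose $b$-part has no dyadic rational coordinate also satisfies the hypothesis $\Omega(x,0)=\{x\}$ of [20, Theorem 4.4].

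Without analyticity, fewer variables suffice.

**Theorem 4.2** *Let $s\in\{1,2,\dots,\infty\}$ and $n\ge n_s(\ell)$. There are a compact convex set $K\subset\mathbb R^n$ and a map $F$ of class $\mathcal C^s$ such that, for every $x$, the set $W(x)$ contains an $(m-1)$-dimensional parallelepiped on whose relative interior $\delta(x,y)\ge\ell$ and (6) hold.*

*Proof* In both cases below we verify the hypotheses of Lemma 4.2 with a cone $\Gamma$ that does not contain $-e_{m-1}$. This vector is tangent to $I$ at every relative interior point, so the theorem follows.

*Case 1: $3\le s\le\infty$.* Use the same $X$ and $\tau$ as in Theorem 4.1. Write $z=(t,b,u)\in\mathbb R^\nu\times\mathbb R^\ell\times\mathbb R^{2\ell+1}=\mathbb R^{m+2\ell}$, and let $\mathbf 1=(1,\dots,1)\in\mathbb R^\ell$. Put
$$Y:=\{(t,\tau(u)+\|u\|^2\mathbf 1,u)\mid t\in[0,1]^\nu,\ u\in X\},\qquad K:=\operatorname{conv}Y.$$
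Since $Y$ is closed, it is the zero set of a $\mathcal C^\infty$ function $\varepsilon\ge0$. Define
$$\Phi(z):=\big(t,\ b-\|u\|^2\mathbf 1,\ -\varepsilon(z)\big),\qquad F(x,z):=-\int_0^1\nabla\Phi(z+\theta(x-z))\,d\theta.$$
Then $F$ is $\mathcal C^\infty$ and $f(x,z)=\Phi(z)-\Phi(x)$. Also $\Phi_m\le0$, with equality exactly on $Y$, and $\Phi(Y)=I$.

Since $\nabla\varepsilon=0$ on $Y$, for $z,z'\in Y$ we obtain
$$\nabla\Phi(z)(z'-z)=\big(t'-t,\ \tau(u')-\tau(u)+\|u'-u\|^2\mathbf 1,\ 0\big)\in\Gamma:=\mathbb R^\nu\times\mathbb R^\ell_+\times\{0\}.$$
Hence $L(x,z)\subset\Gamma$ for $z\in Y$. The polar of $\Gamma$ has dimension $\ell+1$, so Lemma 4.2 applies with $\psi=-\Phi$.

*Case 2: $s\in\{1,2\}$.* Take $k=s\ell+1$ and $s<\beta<k/\ell$ in Lemma 4.1. Let $X'$ be the union of two translates of $X$ at distance at least $2$ from each other, and define $\tau$ on each by translation. Then $\|\tau(u)-\tau(u')\|=o(\|u-u'\|^s)$ uniformly on $X'$. By Whitney's extension theorem [18], $\tau$ extends to a $\mathcal C^s$ map $g:\mathbb R^k\to\mathbb R^\ell$ with $\nabla g=0$ on $X'$.

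Write $z=(t,u)\in\mathbb R^\nu\times\mathbb R^k$, so that $n=m+(s-1)\ell=n_s(\ell)$. Let $K$ be the product of $[0,1]^\nu$ and a cube containing $X'$. Choose a $\mathcal C^\infty$ function $\varepsilon\ge0$ on $\mathbb R^k$ with zero set $X'$. Choose also a $\mathcal C^\infty$ function $\kappa:\mathbb R^n\to[0,1]$ that vanishes near $0$ and equals $1$ outside the open unit ball. Set
$$f(x,z):=\kappa(x-z)\big(t,\ g(u),\ 1-\varepsilon(u)\big),\qquad F(x,z):=\frac{f(x,z)(x-z)^{\mathsf T}}{\|x-z\|^2},$$
with $F=0$ on the diagonal. Then $F$ is $\mathcal C^s$ and $F(x,z)(x-z)=f(x,z)$.

We have $f_m\le1$, with equality exactly when $\kappa(x-z)=1$ and $u\in X'$. For each $x$, one of the two translates is at distance at least $1$ from the $u$-part of $x$. Therefore $e_m+I\subset G(x)$.

Wherever $f_m=1$, the derivatives of $\kappa$, $g$ and $\varepsilon$ vanish. At these points $\nabla_xf=0$ and $L(x,z)\subset\Gamma:=\mathbb R^\nu\times\{0\}\times\{0\}$. Lemma 4.2 applies with $\psi\equiv e_m$. □

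Theorems 3.1, 3.2, 4.1 and 4.2 together establish the table in Sect. 1.

**Corollary 4.1** *Fix $m\ge2$, the cone $C$, and $s\in\{1,2,\dots,\infty,\omega\}$.*

(i) *The identities (1) and (2) hold almost everywhere for all compact convex $K\subset\mathbb R^n$ and all $F$ of class $\mathcal C^s$ if and only if $n<n_s(1)$.*

(ii) *Let $1\le\ell\le m-1$. There exist such $K$ and $F$, and a point $x$, with*
$$\mathcal H^{m-1}\big(\{y\in W(x)\mid\delta(x,y)\ge\ell\}\big)>0$$
*if and only if $n\ge n_s(\ell)$.*

*For $s=\omega$, both statements remain true when $F$ is required to be affine.*

Finally, we show that the analytic bounds cannot be improved for the (MWVVI). This contrasts with the (WVVI) in Remark 3.1.

**Example 4.1** Let $n=m+2\ell+1$. This time choose coordinates with $C\setminus\{0\}\subset\operatorname{int}\mathbb R^m_+$, which is possible because the dual cone of $C$ has nonempty interior. Take $K$, $Y$ and $\Phi$ from the proof of Theorem 4.1, and let $p(z):=(t,b)\in\mathbb R^{m-1}$. Define $F(x,z):=Q(z)$, where
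$$Q(z)h:=-\big(p(h),\ \Phi_m(z)p_1(h)\big).$$
The entries of $Q$ are polynomials of degree at most two, and
$$f(x,z)=\big(p(z)-p(x),\ (p_1(z)-p_1(x))\Phi_m(z)\big).$$
For $x$ in the open half-space $\{p_1(x)<1\}$, the set
$$I_x:=\{(q-p(x),0)\mid q\in(0,1)^{m-1},\ q_1>p_1(x)\}\subset G(x)$$
has positive $\mathcal H^{m-1}$-measure. Since $\Phi_m\le0$ on $K$, no point of $G(x)$ has both its first and its last coordinate positive. Hence $I_x\subset W(x)$.

Let $y\in I_x$ and $z\in\Omega(x,y)$. Then $y_1>0$ forces $\Phi_m(z)=0$, so $z\in Y$. Using (7), we obtain
$$\nabla_xf(x,z)h=(-p(h),0),\qquad L(x,z)\subset\Gamma_y:=\{v\mid y_1\|v_b\|\le-v_m\}.$$
Thus $\delta(x,y)\ge\ell$.

The inequalities defining $I_x$ are strict, so $DW(x,y)(h)\supset\mathbb R^{m-1}\times\{0\}$ for every $h$. As in the proof of Lemma 4.2, $e_{m-1}\notin\Gamma_y-C$. The vector $(-p(h),0)+e_{m-1}$ therefore shows that (6) holds at every $y\in I_x$.
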